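# A Direct Proof of Constraint Satisfaction for the $\mathcal L_1$ Adaptive Reference Governor with Matched Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main guarantee for the $\mathcal L_1$ adaptive reference governor ($\mathcal L_1$-RG) of Zhao, Kolmanovsky and Hovakimyan. The plant is linear, with a matched uncertainty that is bounded and Lipschitz in the state on compact sets, uniformly in time. Under the original design conditions, and given an admissible initial command, the state and input stay in the interior of their constraint sets, and the state stays in a precomputed box around the nominal trajectory. The existing proof uses an auxiliary nonlinear reference system, a rescaled copy of it for each state, and three first-exit arguments. The present proof uses one first-exit argument and neither kind of auxiliary system. Its key step is to clip the current deviation from the nominal state and evaluate the uncertainty at the resulting point. No hypothesis is added and no bound is enlarged.

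## I. Introduction

Limits on states and actuators are present in most control applications, and they must be respected even when the model is inaccurate. A reference governor (RG) enforces such limits by altering the command sent to an already stabilized loop [1]. Because the governor relies on predictions, it needs a margin for model error.

Zhao, Kolmanovsky and Hovakimyan [2] obtain this margin from an $\mathcal L_1$ adaptive controller ($\mathcal L_1$AC). The controller keeps the uncertain plant near a nominal model, and the governor acts on that model with tightened constraints. Their main result, [2, Theorem 4], states that the actual plant then meets the original constraints. Our purpose is to simplify its proof. Result and equation numbers of [2] refer to its arXiv version.

### A. Related Work

**Analysis through a reference system:** The standard analysis of an $\mathcal L_1$AC [3], [4] introduces a nonimplementable reference system whose controller filters the true uncertainty. In [2], this system is bounded (Lemma 3), compared with the adaptive system (Theorem 1), and compared with the nominal system (Lemma 5). It is then rescaled once per state to obtain separate bounds (Lemma 6 and Theorem 3). A final argument keeps both the reference system and the plant inside the constraint set. The later extensions to model predictive control [5], [6] retain the reference system and the rescaling. We know of no earlier proof of the theorem that avoids them.

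**Tube arguments:** Tightening constraints by a tube around a nominal trajectory is classical [7]. So is the principle of showing that a candidate tube is mapped into itself; see [8] for a nonlinear instance. For an $\mathcal L_1$AC on a quadrotor, [9] derives a tube around the desired trajectory from a Lyapunov function and bounds on derivatives of the uncertainty. These results do not give the componentwise constants of [2].

**Ingredients taken from earlier work:** The governor and its invariance property are due to [10], [11], and the adaptive law follows [3, Section 3.3]. Our Lemmas 1 and 2 are elementary linear facts that appear in [2], in Lemmas 1 and 4 and in the proof of Theorem 1. We prove them in the appendix, so no result of [2] is assumed.

### B. Contributions

We prove [2, Theorem 4] in full by estimating the deviation from the nominal system directly. The obstacle is that the tube of [2] is sized with a bound on the uncertainty over a set $\mathcal X_r$, while the actual state is only known to lie in a larger set. The reference system overcomes this by supplying a nearby trajectory inside $\mathcal X_r$. We observe that a nearby *point* of $\mathcal X_r$ at each instant is enough, and that clipping supplies one. This has three consequences:

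- The reference system and all comparisons with it disappear.
- Separate state bounds come from the rows of one transfer matrix, without a change of coordinates.
- One first-exit argument replaces the three in Lemma 3, Theorem 1 and Theorem 4 of [2].

Sections II and III describe the plant, the governor and the controller. Section IV contains the new argument. Section V applies it to the design of [2].

*Notations:* We write $|\cdot|$ for the $\infty$-norm of a vector and for the induced norm of a matrix. For a stable proper transfer matrix $M$, $M_i$ is its $i$th row, $Mw$ is its zero-state response to $w$, and $\|M\|$ is its $\mathcal L_1$ norm, that is, its induced $\mathcal L_\infty$ gain. By definition and causality,
$$
\|M_i\|\le\|M\|,\qquad |(Mw)(t)|\le \|M\|\sup_{0\le\xi\le t}|w(\xi)|. \tag{1}
$$
We put $\operatorname{Box}(a)=\{z:|z_i|\le a_i\text{ for all }i\}$. A scalar used in place of a vector is repeated in every entry. The Pontryagin difference is $\mathcal A\ominus\mathcal B=\{z:z+\mathcal B\subset\mathcal A\}$. The indices $i$ and $j$ range over $1,\dots,n$ and $1,\dots,m$.

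## II. Problem Statement

The plant is
$$
\dot x=Ax+B\big(u+f(t,x)\big),\qquad y=Cx,\qquad x(0)=x_0\in\mathcal X_0, \tag{2}
$$
where $x\in\mathbb R^n$, $u,y\in\mathbb R^m$, $B$ has full column rank and $\mathcal X_0$ is compact. The constraints are $x(t)\in\mathcal X$ and $u(t)\in\mathcal U$, for compact convex sets $\mathcal X$ and $\mathcal U$ with $0$ in their interiors. The input is
$$
u=K_xx+K_vv+u_{\rm a}, \tag{3}
$$
where $v$ is the governed command and $u_{\rm a}$ is the adaptive input. The matrix $A_m=A+BK_x$ is Hurwitz, and $B_v=BK_v$. As in [2], the commands take values in a known compact set $\mathcal V$.

**Assumption 1.** The function $f$ is continuous. For every compact $\mathcal Z\subset\mathbb R^n$ there are positive constants $L_{f,\mathcal Z}$ and $b_{f_j,\mathcal Z}$ such that, for all $x,z\in\mathcal Z$ and $t\ge0$,
$$
|f(t,x)-f(t,z)|\le L_{f,\mathcal Z}|x-z|,\qquad |f_j(t,x)|\le b_{f_j,\mathcal Z}.
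$$

We put $b_{f,\mathcal Z}=\max_j b_{f_j,\mathcal Z}$. Assumption 1 is implied by its counterpart in [2], which also requires Lipschitz continuity in $t$.

## III. Overview and Preliminaries

### A. Overview of the $\mathcal L_1$-RG

The plant is compared with the nominal system
$$
\dot x_{\rm n}=A_mx_{\rm n}+B_vv,\quad x_{\rm n}(0)=x_0,\qquad u_{\rm n}=K_xx_{\rm n}+K_vv,\qquad y_{\rm n}=Cx_{\rm n}. \tag{4}
$$
The design selects positive margins $\tilde\rho=(\tilde\rho^i)$ and $\tilde\rho_u=(\tilde\rho_u^j)$, and sets
$$
\tilde{\mathcal X}=\operatorname{Box}(\tilde\rho),\quad \tilde{\mathcal U}=\operatorname{Box}(\tilde\rho_u),\qquad \mathcal X_{\rm n}=\mathcal X\ominus\tilde{\mathcal X},\quad \mathcal U_{\rm n}=\mathcal U\ominus\tilde{\mathcal U}. \tag{5}
$$
The governor must keep $(x_{\rm n},u_{\rm n})$ in $\mathcal X_{\rm n}\times\mathcal U_{\rm n}$. The adaptive controller must keep $(x-x_{\rm n},u-u_{\rm n})$ in $\tilde{\mathcal X}\times\tilde{\mathcal U}$.

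### B. Reference Governor for the Nominal System

Fix a period $T_d>0$ and $\epsilon\in(0,1)$. To allow for motion between samples, define
$$
\nu=\max_{0\le t\le T_d}|e^{A_mt}-I|\ \max_{z\in\mathcal X_{\rm n},\,v\in\mathcal V}|z+A_m^{-1}B_vv|,
$$
$$
\hat{\mathcal X}_{\rm n}=\mathcal X_{\rm n}\ominus\operatorname{Box}(\nu),\qquad \hat{\mathcal U}_{\rm n}=\mathcal U_{\rm n}\ominus\operatorname{Box}(|K_x|\nu).
$$
A pair $(v,z)$ belongs to the admissible set $\tilde O_\infty$ if the nominal response $(x_{\rm n},u_{\rm n})$ from the state $z$ under the constant command $v$ has two properties. It lies in $\hat{\mathcal X}_{\rm n}\times\hat{\mathcal U}_{\rm n}$ at the times $0,T_d,2T_d,\dots$, and its steady state lies in $(1-\epsilon)(\hat{\mathcal X}_{\rm n}\times\hat{\mathcal U}_{\rm n})$.

Given a desired reference $r$, the governor applies $v(t)=v_k$ on $[kT_d,(k+1)T_d)$. For $k\ge1$,
$$
v_k=v_{k-1}+\kappa_k\big(r(kT_d)-v_{k-1}\big), \tag{6}
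$$
where $\kappa_k$ is the largest number in $[0,1]$ for which $(v_k,x_{\rm n}(kT_d))\in\tilde O_\infty$.

**Assumption 2.** The sets $\hat{\mathcal X}_{\rm n}$ and $\hat{\mathcal U}_{\rm n}$ are nonempty, and $(v_0,x_0)\in\tilde O_\infty$.

**Lemma 1.** *Under Assumption 2, the update (6) is defined for every $k\ge1$, and $x_{\rm n}(t)\in\mathcal X_{\rm n}$ and $u_{\rm n}(t)\in\mathcal U_{\rm n}$ for all $t\ge0$.*

The proof is in Appendix A.

### C. The $\mathcal L_1$ Adaptive Controller and Its Error Equations

Fix a Hurwitz matrix $A_e$, a sample time $T>0$ and a filter $\mathcal C(s)=\operatorname{diag}\big(\omega_j/(s+\omega_j)\big)$ with $\omega_j>0$. Put $B^\dagger=(B^\top B)^{-1}B^\top$ and $\Phi(t)=\int_0^te^{A_e\xi}d\xi$. The matrix $\Phi(T)$ is invertible because $A_e$ is Hurwitz. With $\tilde x=\hat x-x$, the controller is
$$
\begin{aligned}
\dot{\hat x}&=A_mx+B_vv+Bu_{\rm a}+\hat\sigma+A_e\tilde x,\qquad \hat x(0)=x_0,\\
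\hat\sigma(t)&=-\Phi(T)^{-1}e^{A_eT}\tilde x(kT),\qquad t\in[kT,(k+1)T),\\
u_{\rm a}&=-\mathcal CB^\dagger\hat\sigma .
\end{aligned}\tag{7}
$$
This is the controller (34)–(36) of [2]. There $\hat\sigma$ is written as the orthogonal sum $B\hat\sigma_1+B^\perp\hat\sigma_2$, so that $\hat\sigma_1=B^\dagger\hat\sigma$.

Define the stable proper transfer matrices
$$
\mathcal H=(sI-A_m)^{-1}B,\qquad \mathcal G=\mathcal H(I-\mathcal C),\qquad \mathcal F=\mathcal CB^\dagger(sI-A_e).
$$
Define also $\alpha(T)=\alpha_0(1+\alpha_1+\alpha_2)$, where
$$
\alpha_0=\int_0^T|e^{A_et}B|\,dt,\qquad \alpha_1=\max_{0\le t\le T}|e^{A_et}|,\qquad \alpha_2=\int_0^T|e^{A_et}\Phi(T)^{-1}e^{A_eT}|\,dt
$$
are the constants in (37) of [2]. Finally, write $\delta=x-x_{\rm n}$ and $\eta(t)=f(t,x(t))$.

**Lemma 2.** *On any interval $[0,\tau]$ on which the solution of (2), (3) and (7) exists,*
$$
\delta=\mathcal G\eta-\mathcal H\mathcal F\tilde x,\qquad u_{\rm a}=-\mathcal C\eta-\mathcal F\tilde x,\qquad \sup_{[0,\tau]}|\tilde x|\le\alpha(T)\sup_{[0,\tau]}|\eta|. \tag{8}
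$$

The proof is in Appendix B.

## IV. Separate Bounds for States and Inputs via Clipping

Let $\mathcal H_v=(sI-A_m)^{-1}B_v$ and $\mathcal H_0=s(sI-A_m)^{-1}$. Put $\bar v=\max_{v\in\mathcal V}|v|$ and $\bar x_0=\max_{z\in\mathcal X_0}|z|$, and define $g,\mu\in\mathbb R^n$ by
$$
g_i=\|\mathcal G_i\|,\qquad \mu_i=\|(\mathcal H_v)_i\|\,\bar v+\|(\mathcal H_0)_i\|\,\bar x_0.
$$
The nominal state is $\mathcal H_vv$ plus the response of $\mathcal H_0$ to the constant input $x_0$. Hence (1) gives
$$
x_{\rm n}(t)\in\operatorname{Box}(\mu),\qquad t\ge0. \tag{9}
$$

For $\beta>0$ and $\gamma_1>0$, define
$$
\mathcal X_r=\mathcal X\cap\operatorname{Box}(\mu+\beta g),\qquad \mathcal X_a=\mathcal X\cap\operatorname{Box}(\mu+\beta g+\gamma_1).
$$
Let $b_j$ be a bound for $|f_j|$ on $\mathcal X_r$. Let $b_a$ and $L$ be a bound for $|f|$ and a Lipschitz constant for $f(t,\cdot)$ on $\mathcal X_a$. These constants are positive and uniform in $t$, and they need not be the smallest possible. Put
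$$
\gamma_0=\alpha(T)b_a,\qquad \gamma_2=L\gamma_1+\|\mathcal F\|\gamma_0. \tag{10}
$$
The proof needs only the following properties of the design:
$$
b_j\le\beta, \tag{11a}
$$
$$
\|\mathcal G\|L\gamma_1+\|\mathcal H\mathcal F\|\gamma_0<\gamma_1, \tag{11b}
$$
$$
\tilde\rho^i\ge\beta g_i+\gamma_1,\qquad \tilde\rho_u^j\ge b_j+\gamma_2+\sum_i|K_x[j,i]|\,\tilde\rho^i. \tag{11c}
$$

**Theorem 1.** *Suppose that Assumption 1 and (11) hold. Let $v$ be piecewise continuous with values in $\mathcal V$, and suppose that $x_{\rm n}(t)\in\mathcal X_{\rm n}$ for all $t\ge0$. Then the solution of (2), (3) and (7) exists for all $t\ge0$ and satisfies*
$$
|\delta_i(t)|<\beta g_i+\gamma_1,\qquad |u_{{\rm a},j}(t)|<b_j+\gamma_2. \tag{12}
$$

*Proof.* Let $\mathcal E=\operatorname{Box}(\beta g+\gamma_1)$, which is contained in $\tilde{\mathcal X}$ by (11c). Suppose that the solution exists on $[0,\tau]$ and that $\delta(t)\in\mathcal E$ there. We first show that (12) holds on $[0,\tau]$.

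Fix $t\in[0,\tau]$. Clip each $\delta_i(t)$ to the interval $[-\beta g_i,\beta g_i]$, call the resulting vector $d$, and put $z=x_{\rm n}(t)+d$. Both $d$ and $\delta(t)$ lie in $\tilde{\mathcal X}$, and $x_{\rm n}(t)\in\mathcal X\ominus\tilde{\mathcal X}$. Therefore both $z$ and $x(t)$ lie in $\mathcal X$. By (9) and the choice of $d$,
$$
z\in\mathcal X_r\subset\mathcal X_a,\qquad x(t)\in\mathcal X_a,\qquad |x(t)-z|\le\gamma_1.
$$
It follows that
$$
|\eta(t)|\le b_a,\qquad |\eta_j(t)|\le|f_j(t,z)|+L\gamma_1\le b_j+L\gamma_1. \tag{13}
$$
Since $t$ was arbitrary, Lemma 2 gives $|\tilde x|\le\gamma_0$ on $[0,\tau]$. Substituting these bounds into the two identities in (8) yields
$$
\begin{aligned}
|\delta_i(t)|&\le g_i(\beta+L\gamma_1)+\|\mathcal H\mathcal F\|\gamma_0<\beta g_i+\gamma_1,\\
|u_{{\rm a},j}(t)|&\le(1-e^{-\omega_jt})(b_j+L\gamma_1)+\|\mathcal F\|\gamma_0<b_j+\gamma_2 .
\end{aligned}
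$$
The first line uses (11a), $g_i\le\|\mathcal G\|$ and (11b). The second uses the impulse response $\omega_je^{-\omega_jt}$ of the $j$th filter. This proves (12) on $[0,\tau]$.

Now $\delta$ is continuous and $\delta(0)=0$. If it reached the boundary of $\mathcal E$ for the first time at $\tau$, then (12) would place $\delta(\tau)$ in the interior of $\mathcal E$, a contradiction. Hence the estimates above hold on the whole maximal interval of existence, and they bound $x$, $\hat x$ and $u_{\rm a}$ there. Between sampling instants these variables obey a differential equation that is locally Lipschitz in the state, so that interval is $[0,\infty)$. ∎

*Remark 1.* The constant $L$ serves only to pass from $z$ to $x(t)$ in (13). Suppose that $b_j$ and $b_a$ bound $|f_j|$ and $|f|$ on all of $\mathcal X$. Then $x(t)\in\mathcal X$ gives $|\eta_j|\le b_j$ and $|\eta|\le b_a$ directly, and Theorem 1 holds with $L$ replaced by $0$ in (10) and (11). In that case the small-gain condition $\|\mathcal G\|L<1$ is unnecessary.

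## V. Constraint Satisfaction under the $\mathcal L_1$-RG

### A. The $\mathcal L_1$-RG Design

We now record what Algorithm 2 of [2] produces for a given $\gamma_1>0$. For a matrix $S$ and $c\ge0$, put
$$
N(S,c)=\|S\mathcal G\|\,c+\|S\mathcal H_v\|\,\bar v+\|S\mathcal H_0\|\,\bar x_0.
$$

1. The filter and a radius $\rho_r$ satisfy $\rho_r>N(I,\beta_0)$, where $\mathcal Z_0=\mathcal X\cap\operatorname{Box}(\rho_r)$ and $\beta_0=b_{f,\mathcal Z_0}$.

2. Refinement passes $p=1,\dots,P$ follow. For each $i$, pass $p$ selects a diagonal matrix $S^i$ whose diagonal entries lie in $(0,1]$, the $i$th being $1$. It also selects a radius $\check\rho^i>N(S^i,\beta_{p-1})$. It then sets
$$
\tilde\rho^i=\|S^i\mathcal G\|\beta_{p-1}+\gamma_1,\qquad \mathcal Z_p=\mathcal X\cap\operatorname{Box}(\check\rho),\qquad \beta_p=b_{f,\mathcal Z_p}.
$$
The values of $\check\rho$ and $\tilde\rho$ from the last pass are kept.

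3. Let $\mathcal Z_a=\mathcal X\cap\operatorname{Box}(\check\rho+\gamma_1)$, and evaluate (10) with $L=L_{f,\mathcal Z_a}$ and $b_a=b_{f,\mathcal Z_a}$. The filter and $T$ satisfy conditions (31b) and (42) of [2], namely
$$
\|\mathcal G\|L<1,\qquad \frac{\|\mathcal H\mathcal F\|\gamma_0}{1-\|\mathcal G\|L}<\gamma_1. \tag{14}
$$
The input margins are $\tilde\rho_u^j=b_{f_j,\mathcal Z_P}+\gamma_2+\sum_i|K_x[j,i]|\tilde\rho^i$. The filter norms that appear as factors in [2] all equal $1$.

4. The governor of Section III-B is built from these margins.

**Lemma 3.** *Under Assumption 1, every such design satisfies (11) with $\beta=\min_{0\le p\le P}\beta_p$, with $b_j=\min_{0\le p\le P}b_{f_j,\mathcal Z_p}$, and with $L$ and $b_a$ as in step 3.*

*Proof.* Left multiplication by $S=I$ or $S=S^i$ leaves row $i$ unchanged. Thus $N(S,\beta_p)\ge\mu_i+\beta g_i$ for every $p$. It follows that $\mathcal X_r\subset\mathcal Z_p$ for every $p$ and that $\mathcal X_a\subset\mathcal Z_a$, so the stated constants are valid on $\mathcal X_r$ and $\mathcal X_a$.

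Condition (11a) follows from $b_{f_j,\mathcal Z_p}\le\beta_p$. Condition (11b) is (14) with the denominator cleared. Condition (11c) follows from $g_i\le\|S^i\mathcal G\|$, $\beta\le\beta_{P-1}$ and $b_j\le b_{f_j,\mathcal Z_P}$. ∎

*Remark 2.* The listing in [2] computes the input margins before its final reduction of $T$. That reduction takes place only if (14) fails at the initial $T$, in which case it decreases $\gamma_0$ and $\gamma_2$. Margins computed at the initial $T$ therefore satisfy (11c) as well.

### B. The Guarantee

The following statement contains [2, Theorem 4].

**Theorem 2.** *Consider the plant (2) with the input (3), the governor (6) and the adaptive controller (7). Suppose that Assumptions 1 and 2 hold. Suppose also that the design follows Algorithm 2 of [2] or, more generally, satisfies (11). Then the solution exists for all $t\ge0$ and satisfies*
$$
x(t)\in\operatorname{int}\mathcal X,\qquad u(t)\in\operatorname{int}\mathcal U,\qquad x(t)-x_{\rm n}(t)\in\operatorname{int}\tilde{\mathcal X},
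$$
$$
|y_j(t)-y_{{\rm n},j}(t)|\le\sum_i|C[j,i]|\,\tilde\rho^i .
$$

*Proof.* By Lemma 3, (11) holds in either case. By Lemma 1, $x_{\rm n}(t)\in\mathcal X_{\rm n}$ and $u_{\rm n}(t)\in\mathcal U_{\rm n}$, so Theorem 1 applies. From (12) and (11c),
$$
x-x_{\rm n}=\delta\in\operatorname{int}\tilde{\mathcal X},\qquad u-u_{\rm n}=K_x\delta+u_{\rm a}\in\operatorname{int}\tilde{\mathcal U}.
$$
By (5), the open sets $x_{\rm n}(t)+\operatorname{int}\tilde{\mathcal X}$ and $u_{\rm n}(t)+\operatorname{int}\tilde{\mathcal U}$ lie in $\mathcal X$ and $\mathcal U$, respectively. They contain $x(t)$ and $u(t)$, which are therefore interior points. The output bound follows from $y-y_{\rm n}=C\delta$. ∎

*Remark 3.* The exit argument in the proof of [2, Theorem 4] treats $u$ as continuous, although $u$ jumps whenever $K_vv$ does. Here the exit argument involves only $\delta$, so these jumps cause no difficulty.

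## VI. Conclusion

We proved the constraint and tracking-error guarantees of the $\mathcal L_1$-RG under their original assumptions. The proof combines the linear error equations with one clipping step and one first-exit argument. It also shows that the row norms $\|\mathcal G_i\|$ give state margins no larger than those from any scaling allowed in [2]. A natural next step is to apply the argument to the designs with unmatched disturbances in [5], [6].

## Appendix

### A. Proof of Lemma 1

Suppose that $(v_{k-1},x_{\rm n}((k-1)T_d))\in\tilde O_\infty$. Then $(v_{k-1},x_{\rm n}(kT_d))\in\tilde O_\infty$, because its response is a tail of the previous response. Thus $\kappa=0$ is feasible in (6). Since $\tilde O_\infty$ is closed, a largest feasible $\kappa$ exists. By induction from Assumption 2, $(x_{\rm n},u_{\rm n})$ lies in $\hat{\mathcal X}_{\rm n}\times\hat{\mathcal U}_{\rm n}$ at every time $kT_d$.

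For $0\le t<T_d$,
$$
x_{\rm n}(kT_d+t)-x_{\rm n}(kT_d)=(e^{A_mt}-I)\big(x_{\rm n}(kT_d)+A_m^{-1}B_vv_k\big).
$$
As $x_{\rm n}(kT_d)\in\mathcal X_{\rm n}$ and $v_k\in\mathcal V$, this difference has norm at most $\nu$. The corresponding change in $u_{\rm n}$ has norm at most $|K_x|\nu$. The definitions of $\hat{\mathcal X}_{\rm n}$ and $\hat{\mathcal U}_{\rm n}$ now give the claim. ∎

### B. Proof of Lemma 2

Equations (2)–(4) and (7) give
$$
\dot{\tilde x}=A_e\tilde x+\hat\sigma-B\eta,\qquad \dot\delta=A_m\delta+B(u_{\rm a}+\eta),\qquad \tilde x(0)=\delta(0)=0.
$$
The first equation implies $B^\dagger\hat\sigma=\eta+B^\dagger(\dot{\tilde x}-A_e\tilde x)$. Applying $-\mathcal C$ and using $\tilde x(0)=0$, we obtain $u_{\rm a}=-\mathcal C\eta-\mathcal F\tilde x$. The second equation then gives $\delta=\mathcal H(u_{\rm a}+\eta)=\mathcal G\eta-\mathcal H\mathcal F\tilde x$.

Let $\bar\eta=\sup_{[0,\tau]}|\eta|$. For $0\le t\le T$ with $kT+t\le\tau$, variation of constants gives
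$$
\tilde x(kT+t)=\big[e^{A_et}-\Phi(t)\Phi(T)^{-1}e^{A_eT}\big]\tilde x(kT)-\int_0^te^{A_e(t-\xi)}B\,\eta(kT+\xi)\,d\xi.
$$
The integral has norm at most $\alpha_0\bar\eta$. The bracket vanishes at $t=T$, and $\tilde x(0)=0$, so $|\tilde x(kT)|\le\alpha_0\bar\eta$ at every sampling instant in $[0,\tau]$. For all $t\in[0,T]$ the bracket has norm at most $\alpha_1+\alpha_2$. Hence $|\tilde x|\le(1+\alpha_1+\alpha_2)\alpha_0\bar\eta=\alpha(T)\bar\eta$ on $[0,\tau]$. ∎
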